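# Universal Product Mixtures for Log-Supermodular Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of product distributions can supply the global moves that a Gibbs sampler lacks, provided that one knows where to place its components. We show that, for log-supermodular models of bounded curvature, this knowledge is unnecessary. Given only a value oracle, we construct in polynomial time a single mixture that competes with every mixture of polynomial size. Whenever any such mixture gives the combined sampler an inverse-polynomial spectral gap and acceptance rate, we can sample in polynomial time. The proof rests on a triangle inequality for relative entropy, which also determines when product proposals can be accepted at all. As an application, we obtain a polynomial-time sampler for all dense log-supermodular models, with interactions of arbitrary order and at any fixed temperature. For log-submodular models, both tasks require exponentially many queries.

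## 1 INTRODUCTION

Many models in machine learning and statistical physics assign to each subset $S$ of a ground set a probability $\pi(S)\propto\exp(F(S))$. When $F$ is supermodular, as in ferromagnetic Ising models, the elements attract each other. Strong attraction can split $\pi$ into phases, between which a local Markov chain needs exponential time to move.

Gotovos et al. (2018) addressed this by combining the Gibbs sampler with a Metropolis chain, called $\mathrm M^3$, whose proposal is a mixture of product distributions. They proved an exponential speedup on a Curie–Weiss model, using a mixture chosen by hand. For general $F$, they regarded finding the best mixture as infeasible, and gave a heuristic based on semigradients. This leaves the main question about the method open: *if a good mixture exists, can it be found?*

The obstacle is that $\pi$ may have a heavy mode in a region that no local search visits. Maximizing $F$ need not reveal it, because a mode can owe its mass to entropy. Finding one mode is also not enough, since the proposal has to cover all of those that matter.

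In this work, we answer the question affirmatively for log-supermodular models of bounded curvature, and negatively for log-submodular ones. Bounded curvature means that the marginal gain of each element varies by at most a constant. It allows arbitrary external fields and phase coexistence. It also includes #BIS-hard problems, such as counting independent sets in bipartite graphs of maximum degree six (Cai et al., 2016), once one side is summed out.

**Contributions.** Our results are the following.

- We construct a mixture that covers, up to a polynomial factor and a small error, every part of $\pi$ that any small mixture covers (Theorem 1). The resulting sampler competes with the best choice of mixture (Theorem 2).
- We show that small mixtures can have non-negligible acceptance rate exactly when the mean-field error is $O(\log n)$ (Corollary 1).
- We give a polynomial-time sampler for dense log-supermodular models of arbitrary order, with no assumption on mixing (Theorem 3).
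- We prove that the log-submodular analogues of Theorems 2(b) and 3 are false (Theorem 4).

**Related work.** The closest result is by Liu and Yin (2026), who sample general log-supermodular models in time $\exp(\widetilde O(n^{1/3}))$. They feed variational lower bounds into the tree walk of Sinclair and Jerrum (1989), and we use the same template for one step of our construction. Rohatgi et al. (2025) study this walk with estimates that are accurate only on average. Our estimates are mean-field bounds, which Koehler (2019) computed for ferromagnetic Ising models by submodular minimization. What we add is a proof that these bounds detect every useful product proposal, and a way of recovering the proposals from the walk.

Gibbs measures of low gradient complexity are known to be close to product mixtures in transportation distance (Eldan and Gross, 2018; Austin, 2020). This is too weak for a Metropolis proposal, and does not locate the components. Koehler et al. (2022) sample approximately low-rank Ising models, using the eigenvectors of the interaction matrix. Koehler et al. (2024) treat general multimodal targets, but initialize with samples from the target. We assume neither an interaction matrix nor samples.

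## 2 BACKGROUND

Let $V=[n]$ with $n\ge2$, and let $\pi(S)=e^{F(S)}/Z$ for $S\subseteq V$. We identify sets with their indicator vectors. The function $F$ is given by a value oracle. Oracle calls, real arithmetic, $\exp$, $\ln$, and uniform random draws have unit cost.

**Curvature.** Write $\partial_vF(S)=F(S\cup\{v\})-F(S\setminus\{v\})$. The function $F$ is supermodular if each $\partial_vF$ is nondecreasing, and submodular if $-F$ is supermodular. Outside Section 5, $F$ is supermodular unless stated otherwise. We put $a_v=\partial_vF(\emptyset)$, and say that $F$ has *curvature at most $K$*, for an integer $K\ge1$, if
$$a_v\le\partial_vF(S)\le a_v+K\qquad\text{for all }v,S.$$

**Product distributions.** For $c\in\mathbb R^n$, let $q_c(S)\propto\exp(\sum_{v\in S}c_v)$. Its marginals are $p_v=\sigma(c_v)$, where $\sigma(x)=1/(1+e^{-x})$, and its variances are $s_v=p_v(1-p_v)$. We use the box $\mathcal B=\prod_v[a_v,a_v+K]$, and the grid $\mathcal G\subset\mathcal B$ on which every $c_v-a_v$ is a multiple of $1/n$. Thus $|\mathcal G|=(nK+1)^n$.

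An *$r$-mixture* is a convex combination of $r$ arbitrary product distributions. We write $D(\cdot\|\cdot)$ for relative entropy, and $\mathrm{kl}(\cdot\|\cdot)$ for its Bernoulli version. The *mean-field error* $\Gamma$ is the minimum of $D(q\|\pi)$ over product distributions $q$.

**Samplers.** The Gibbs sampler $P^{\mathrm G}$ resamples a uniformly chosen coordinate given the others. The $\mathrm M^3$ chain $P^{\mathrm M}_q$ proposes $R\sim q$ and applies the Metropolis rule. At stationarity, its accepted flow and its acceptance rate are
$$Q_q(S,R)=\min\{\pi(S)q(R),\ \pi(R)q(S)\},\qquad \mathrm{acc}(q)=\sum_{S,R}Q_q(S,R).$$
The *combined chain* is $\alpha P^{\mathrm G}+(1-\alpha)P^{\mathrm M}_q$. With $m=\min\{\pi,q\}$, the definition gives
$$Q_q(S,R)\ge m(S)m(R),\qquad \sum_RQ_q(S,R)\le m(S).\tag{1}$$

**Mixing.** A reversible chain $P$ has Dirichlet form $\mathcal E(f)=\frac12\sum_{S,R}\pi(S)P(S,R)(f(S)-f(R))^2$. Its spectral gap is the largest $\gamma$ for which $\gamma\operatorname{Var}_\pi f\le\mathcal E(f)$ holds for all $f$. A distribution is *$M$-warm* if it is at most $M\pi$ pointwise.

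We rely on two classical results.

- Nondecreasing functions have nonnegative covariance under a log-supermodular distribution (Fortuin et al., 1971).
- A supermodular function on a product of finite chains can be maximized with a number of operations and oracle calls polynomial in the total length of the chains. This is submodular minimization over a ring family (Schrijver, 2000).

## 3 THE UNIVERSAL MIXTURE

By (1), the flow that a proposal $q$ can carry is limited by its overlap $\min\{\pi,q\}$ with the target. Our main result says that one computable mixture covers the overlaps of all small mixtures at once. All proofs are given in full in the appendix.

**Theorem 1.** *Let $F$ be supermodular with curvature at most $K$, and let $0<\delta\le1/e$. Algorithm 1 runs in expected time $n^{O(1)}\delta^{-O(K)}$ and returns a product mixture $\hat q$. With probability at least $1-\delta$, simultaneously for all $r$ and all $r$-mixtures $q$,*
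$$\sum_S\big(\min\{\pi(S),q(S)\}-rC\,\hat q(S)\big)_+\le r\delta,\tag{2}$$
*where $C=n^{O(1)}\delta^{-O(K^2e^K)}$.*

Comparing Dirichlet forms turns this into a guarantee for the combined chain.

**Theorem 2.** *Fix $K$, and let $F$ be supermodular with curvature at most $K$. Let $r\ge1$ and $\gamma,\epsilon\in(0,1)$ be given. Suppose that, for some unknown $r$-mixture $q$ and some $\alpha$, the combined chain has spectral gap at least $\gamma$.*

*(a) Let $M\ge1$, and run Algorithm 1 with $\delta=\gamma\epsilon^2/(4rM^2)$. With probability at least $1-\delta$, the combined chain with proposal $\hat q$ and $\alpha=1/2$ comes within total variation distance $\epsilon$ of $\pi$ in $\mathrm{poly}(n,r,M,1/\gamma,1/\epsilon)$ steps, from every $M$-warm start.*

*(b) If also $\mathrm{acc}(q)\ge\gamma$, no warm start has to be supplied. From the value oracle alone, we can sample within total variation distance $3\epsilon$ of $\pi$ in expected time $\mathrm{poly}(n,r,1/\gamma,1/\epsilon)$.*

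A bound on the acceptance rate is automatic when the mixture has a substantial bottleneck to bypass. Suppose that a set of mass $s\le1/2$ has Gibbs flow at most $\gamma s/4$ to its complement. Testing the spectral gap on its indicator gives $\mathrm{acc}(q)\ge\gamma s/4$, so part (b) applies with this value in place of $\gamma$.

The main difficulty in Theorem 1 is that overlap is a weak property. A useful proposal may be rejected almost every time, and its rejected samples could have very small values of $F$. An objective that averages over the proposal, such as the mean-field objective, would then miss it. The following triangle inequality shows that supermodularity rules this out.

**Lemma 1.** *For every $c\in\mathcal B$ and every distribution $\mu$,*
$$D(q_c\|\pi)\le3\,D(\mu\|\pi)+(51+6K)\,D(\mu\|q_c).$$

Conceptually, suppose that changing a sample of $q_c$ into a sample of $\mu$ greatly increases $\ln(\pi/q_c)$. By supermodularity, we can superimpose three independent changes of this kind, and collect their gains at a small cost in entropy. The resulting sets would carry more mass than $\pi$ has.

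Bounded marginal gains alone do not suffice. For the submodular function $F(S)=-\big|2|S|-n\big|$ and uniform $q$, we have $D(\pi\|q)=O(\log n)$, but $D(q\|\pi)=\Theta(\sqrt n)$.

For $\ell\ge1$, call $\mu$ an *$\ell$-bridge* if $D(\mu\|\pi)\le\ell$ and $D(\mu\|q)\le\ell$ for some product distribution $q$. If a nonnegative measure of mass at least $e^{-\ell}$ lies below both $\pi$ and $q$, then its normalization is an $\ell$-bridge.

**Lemma 2.** *For every $\ell$-bridge $\mu$, there is $c\in\mathcal G$ with $D(\mu\|q_c)\le3\ell$ and $D(q_c\|\pi)\le174K\ell$.*

This determines when product proposals can be accepted.

**Corollary 1.** *Every $r$-mixture $q$ satisfies $\mathrm{acc}(q)\le r\exp(1-\Gamma/(174K))$. Some single product distribution satisfies $\mathrm{acc}(q)\ge e^{-2\Gamma}/4$.*

For fixed $K$, a mixture of polynomial size with inverse-polynomial acceptance rate therefore exists if and only if $\Gamma=O(\log n)$.

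### 3.1 EXAMPLE: DENSE MODELS OF ARBITRARY ORDER

The same tools give an unconditional result for a broad generalization of the Curie–Weiss model. Define
$$J_{uv}=\max_S\partial_u\partial_vF(S)\quad(u\ne v),\qquad \Phi=\sum_{u\neq v}J_{uv}^2.$$
We call a model *dense* if $J_{uv}\le\beta/n$ for all $u\ne v$, where $\beta$ is an arbitrary constant. Such an $F$ need not be a low-degree polynomial, or have any short description.

**Theorem 3.** *If $F$ is supermodular with curvature at most $K$, and an upper bound $\Phi$ on the sum above is given, then we can sample within total variation distance $\epsilon$ of $\pi$ in expected time $n^{O(K(1+\Phi))}\,\mathrm{poly}(1/\epsilon)$. For dense models, the time is $n^{O(1+\beta^3)}\,\mathrm{poly}(1/\epsilon)$.*

Neither $K$ nor $\Phi$ increases under conditioning. For fixed values of these parameters, the reduction of Jerrum et al. (1986) thus also gives a fully polynomial randomized approximation scheme for $Z$.

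The proof uses positive correlations to show that every conditional distribution of $\pi$ has an $O(1+\Phi\log n)$-bridge. By Lemma 2, mean-field bounds then approximate all conditional partition functions within a polynomial factor. This makes the walk of the next section a sampler in its own right.

## 4 CONSTRUCTING THE MIXTURE

By Lemma 2, it suffices to approximate every $q_c$, $c\in\mathcal G$, for which $D(q_c\|\pi)$ is small. We do this in three steps: we estimate conditional partition functions, use them to find typical sets of each such $q_c$, and recover $c$ from two of these sets.

Consider the binary tree whose nodes are pairs $u=(t,A)$ with $A\subseteq[t]$. The node $u$ stands for the event $S\cap[t]=A$, so the leaves are the subsets of $V$. Let $Z_u$ be the sum of $e^{F(S)}$ over this event. Draw $Y\subseteq\{t+1,\dots,n\}$ with independent marginals $\sigma(c_v)$, and define the mean-field bound
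$$L_u(c)=\mathbb E\,F(A\cup Y)+H(Y)=\ln Z_u-D\big(q_c(\cdot\mid u)\,\|\,\pi(\cdot\mid u)\big).$$

**Lemma 3.** *After a randomized preprocessing step, we can evaluate a fixed positive function $\omega$ on the nodes, with $\omega(S)=e^{F(S)}$ at the leaves. Preprocessing and each evaluation take time $\mathrm{poly}(n,K,\log(1/\delta))$. With probability at least $1-\delta/2$,*
$$e^{L_u(c)-2}\le\omega(u)\le Z_u\qquad\text{for all nodes }u\text{ and all }c\in\mathcal G.\tag{3}$$

Give the edge between $u$ and its parent the weight $\omega(u)$. The procedure $\mathrm{Walk}(\eta)$ starts at the root. Before each step it stops with probability $\eta$, and otherwise it crosses an incident edge, chosen in proportion to its weight. The weights may be very inaccurate on most of the tree, so we need a guarantee that uses only the paths of interest. For a measure $\nu$ on the leaves, let $\nu(u)$ be its mass below $u$.

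**Lemma 4.** *Assume (3), and let $0<\eta\le1/2$. The walk stops at leaf $S$ with probability $\kappa\,\pi(S)g(S)$, where $\kappa\ge1/(2n)$ and $0\le g\le1$. If a measure $\nu$ has mass at most one and $\nu(u)\le B\omega(u)/Z$ for all $u$, then*
$$\sum_S\nu(S)(1-g(S))\le2n\sqrt{B\eta}.$$

It remains to turn sets into mixture components. The gradient of $F$ at a single sample is too noisy for this, because an interaction of order $k$ enters $k$ of its coordinates. We average the gradient over *crossovers* of two sets $X,X'$. A crossover copies each coordinate from $X$ or from $X'$ according to an independent fair coin, which damps high-order interactions exponentially.

**Lemma 5.** *Let $c\in\mathcal B$, let $X,X'$ be independent samples of $q_c$, and let $Y^1,\dots,Y^n$ be independent crossovers of them. Then $\hat c_v=\frac1n\sum_j\partial_vF(Y^j)$ defines a point of $\mathcal B$, and*
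$$\mathbb E\sum_vs_v(\hat c_v-c_v)^2\le8K\,D(q_c\|\pi)+K^2.$$

Only two samples are needed per component. We can therefore afford a walk that imitates $q_c$ with merely inverse-polynomial probability.

**Algorithm 1** (Universal mixture construction). Input: $F$, $K$, $\delta$.

1. Set $\ell=\ln(1/\delta)$, $\Delta=174K\ell$, $B=e^{4\Delta+6}$, $\eta=1/(256n^2B)$, and $\hat r=\lceil128n^2B^2\ln(2|\mathcal G|/\delta)\rceil$.
2. Prepare the weights $\omega$ of Lemma 3.
3. For $i=1,\dots,\hat r$:
   - Run $\mathrm{Walk}(\eta)$ twice, ending at nodes $(t,X)$ and $(t',X')$.
   - Let $\hat c^{\,i}$ be the average of $(\partial_vF(Y))_{v\in V}$ over $n$ independent crossovers $Y$ of $X$ and $X'$.
4. Return $\hat q=\frac1{\hat r}\sum_iq_{\hat c^{\,i}}$.

## 5 LOG-SUBMODULAR MODELS

The heuristic of Gotovos et al. (2018) is meant for both submodular and supermodular functions. In the submodular case, no method can have a comparable guarantee.

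**Theorem 4.** *For even $n$, there is a family of submodular functions with $-32/n\le\partial_u\partial_vF\le0$ and the following two properties.*

- *Each member has an $(n+1)$-mixture for which the acceptance rate, and the spectral gap of the combined chain with $\alpha=1/2$, are $\Omega(1/n)$.*
- *Any algorithm that samples every member within total variation distance $1/2$ needs $e^{\Omega(n)}$ value queries.*

The construction hides a mode in a random direction, as in the oracle lower bounds of Feige et al. (2011).

## 6 CONCLUSION

For log-supermodular models of bounded curvature, the existence of a good product-mixture proposal is enough to construct one, and the mean-field error determines whether such proposals can be accepted. For dense models, the sign of the interactions separates polynomial from exponential query complexity.

Our exponents are large, and we make no claim of practical efficiency. They also depend on $K$. We therefore cover the Curie–Weiss model at every fixed temperature, but not the regime $\beta=\ln n$ analyzed by Gotovos et al. (2018). We leave open whether Theorem 2 holds with an exponent independent of the curvature.

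## A The Triangle Inequality

Fix $c\in\mathcal B$, and write $q=q_c$ and $W=\ln(\pi/q)$. Then $W$ is supermodular, $|\partial_vW|\le K$, and $\mathbb E_qW=-D(q\|\pi)$. We use two facts repeatedly.

First, if $A_1,\dots,A_k$ are disjoint from each other and from $Y$, supermodularity gives
$$W\Big(Y\cup\bigcup_iA_i\Big)-W(Y)\ge\sum_i\big(W(Y\cup A_i)-W(Y)\big).\tag{4}$$
The same holds for the removal of disjoint subsets of $Y$.

Second, suppose that a random set $U$ is generated one coordinate at a time, and contains $t$ with probability $b_t$ given the entire history. Then
$$\mathbb E\,W(U)\le D(\mathrm{law}(U)\|q)\le\sum_t\mathbb E\,\mathrm{kl}(b_t\|p_t).\tag{5}$$
The first inequality says that $D(\mathrm{law}(U)\|\pi)\ge0$. The second follows from the chain rule and convexity.

### A.1 Proof of Lemma 1

We use three copies of the sequential coupling of Marton (1996), in the spirit of Talagrand's (1995) control by several points.

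**The coupling.** Generate $Y,X^1,X^2,X^3$ coordinate by coordinate. At step $t$, write $p=p_t$, and let $b_i$ be the conditional probability under $\mu$ of including $t$, given the prefix $X^i\cap[t-1]$. Put
$$u_i=\frac{(b_i-p)_+}{1-p},\qquad d_i=\frac{(p-b_i)_+}{p}.$$
Include $t$ in $Y$ with probability $p$. If $t\notin Y$, include it in $X^i$ with probability $u_i$. If $t\in Y$, omit it from $X^i$ with probability $d_i$. These three choices are conditionally independent. Then $Y\sim q$, and each $X^i\sim\mu$.

**Superimposing the changes.** Let $U$ and $I$ be the union and the intersection of the four sets. Count the collisions by
$$N=\sum_{i<j}\Big(|(X^i\cap X^j)\setminus Y|+|Y\setminus(X^i\cup X^j)|\Big).$$
Make the sets $X^i\setminus Y$ disjoint by keeping each element only in the first set that contains it, and do the same for the sets $Y\setminus X^i$. This takes at most $N$ deletions, each of which changes a value of $W$ by at most $K$. Applying (4) in both directions gives
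$$W(U)+W(I)-2W(Y)\ge\sum_i\big(W(Y\cup X^i)+W(Y\cap X^i)-2W(Y)\big)-KN.$$
By supermodularity, the $i$-th summand is at least $W(X^i)-W(Y)$. Therefore
$$W(Y)\ge\sum_{i=1}^3W(X^i)-W(U)-W(I)-KN.\tag{6}$$

**Bounding the costs.** For $u\in[0,1]$, write
$$\varphi(u):=\mathrm{kl}\big(p+(1-p)u\,\|\,p\big)=\psi\big((1-p)u\big)+(1-p)\big[u+(1-u)\ln(1-u)\big],$$
where $\psi(x)=(p+x)\ln(1+x/p)-x$. The bracket equals $\sum_{k\ge2}u^k/(k(k-1))$, so it lies in $[u^2/2,u^2]$. Also $\psi(0)=\psi'(0)=0$, and $\psi''$ is positive and decreasing, so $\psi$ is increasing and $\psi(3x)\le9\psi(x)$. It follows that
$$(1-p)u^2\le2\varphi(u),\qquad\varphi(u')\le18\varphi(u)\quad\text{for }0\le u'\le\min\{1,3u\}.\tag{7}$$

Given the history, $U$ contains $t$ with probability $p+(1-p)u'$, where $u'=1-\prod_i(1-u_i)\le3\max_iu_i$. By (7), step $t$ contributes at most $18\sum_i\varphi(u_i)$ to (5). The expected number of collisions outside $Y$ at this step is
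$$(1-p)\sum_{i<j}u_iu_j\le(1-p)\sum_iu_i^2\le2\sum_i\varphi(u_i).$$

The symmetric bounds, with $d_i$ and $1-p$ in place of $u_i$ and $p$, hold for $I$ and for the collisions inside $Y$. For each $i$, at most one of $u_i,d_i$ is nonzero, and the corresponding value of $\varphi$ is $\mathrm{kl}(b_i\|p)$. Summing over $t$ and $i$ with the chain rule gives
$$\mathbb E[W(U)+W(I)]\le54\,D(\mu\|q),\qquad\mathbb EN\le6\,D(\mu\|q).$$
The lemma follows by taking expectations in (6), since $\mathbb E_\mu W=D(\mu\|q)-D(\mu\|\pi)$. ∎

### A.2 Proof of Lemma 2

Let $\mu_v$ be the marginals of $\mu$, and let $\mathrm{TC}(\mu)=\sum_vH(X_v)-H(X)$ for $X\sim\mu$. Every product distribution $q$ with marginals $p_v$ satisfies
$$D(\mu\|q)=\mathrm{TC}(\mu)+\sum_v\mathrm{kl}(\mu_v\|p_v).\tag{8}$$
In particular, $\mathrm{TC}(\mu)\le\ell$.

Let $\bar p_t$ be the conditional probability under $\pi$ of including $t$ given the first $t-1$ coordinates, averaged over prefixes drawn from $\mu$. It is an average of values $\sigma(\partial_tF(S))$, so $\sigma^{-1}(\bar p_t)\in[a_t,a_t+K]$. The chain rule and joint convexity give
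$$\sum_t\mathrm{kl}(\mu_t\|\bar p_t)\le D(\mu\|\pi)\le\ell.$$
Round $(\sigma^{-1}(\bar p_t))_t$ to a point $c\in\mathcal G$. This changes the logarithm of the product distribution by at most one. By (8), $D(\mu\|q_c)\le2\ell+1\le3\ell$. Lemma 1 now gives $D(q_c\|\pi)\le(156+18K)\ell\le174K\ell$. ∎

### A.3 Proof of Corollary 1

If $q$ has components $q_1,\dots,q_r$, then
$$\min\{\pi,q\}\le\sum_j\min\{\pi,q_j\}.\tag{9}$$
Let $\theta_j$ be the mass of the $j$-th term. Lemma 2 with $\ell=1+\ln(1/\theta_j)$ gives $\theta_j\le\exp(1-\Gamma/(174K))$, and (1) gives $\mathrm{acc}(q)\le\sum_j\theta_j$.

For the converse, let $q$ attain $\Gamma$, and let $\theta$ be the mass of $\min\{\pi,q\}$. The Cauchy–Schwarz and Jensen inequalities give $2\theta\ge\big(\sum_S\sqrt{\pi(S)q(S)}\big)^2\ge e^{-\Gamma}$. By (1), $\mathrm{acc}(q)\ge\theta^2$. ∎

## B Analysis of the Construction

### B.1 Proof of Lemma 3

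The function $F_0(S)=F(S)-F(\emptyset)-\sum_{v\in S}a_v$ takes values in $[0,nK]$. Draw $\xi^1,\dots,\xi^N$ independently and uniformly from $[0,1]^n$. For a node $u=(t,A)$, put
$$S^j_u(c)=A\cup\{v>t:\xi^j_v<\sigma(c_v)\}.$$
Obtain $\hat L_u(c)$ from $L_u(c)$ by replacing the expectation of $F_0$ with $\frac1N\sum_jF_0(S_u^j(c))$. The modular part and the entropy are computed exactly.

By Hoeffding's inequality, $|\hat L_u(c)-L_u(c)|>1$ has probability at most $2\exp(-2N/(nK)^2)$. There are at most $2^{n+1}|\mathcal G|$ pairs $(u,c)$. Hence some $N=\mathrm{poly}(n,K,\log(1/\delta))$ makes all errors at most one, with probability at least $1-\delta/2$.

The map $c\mapsto S_u^j(c)$ takes coordinatewise maxima and minima to unions and intersections. The other terms of $\hat L_u$ are sums of functions of one coordinate. Thus $\hat L_u$ is supermodular on $\mathcal G$, and can be maximized in polynomial time. At internal nodes, set $\omega(u)=\exp(\max_c\hat L_u(c)-1)$. Since $L_u(c)\le\ln Z_u$, this satisfies (3). At the leaves, (3) is immediate. ∎

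### B.2 Proof of Lemma 4

Let $o$ be the root, $d$ the weighted degree, $P$ the transition matrix of the walk, and $\rho$ the law of its final node. By reversibility, $f=\rho/d$ satisfies
$$f=\eta\,\mathbf 1_o/d(o)+(1-\eta)Pf.\tag{10}$$
Away from the root, $f\le(1-\eta)\max f$, so $f$ is largest at $o$. Each level of the tree has total weight at most $Z$, which gives $\sum_ud(u)\le2nZ$. Since $\sum_ud(u)f(u)=1$, we get $f(o)\ge1/(2nZ)$. A leaf has degree $Z\pi(S)$, so the first claim holds with $\kappa=Zf(o)$ and $g=f/f(o)$.

For $u\ne o$, let $\nabla f(u)=f(\mathrm{parent}(u))-f(u)$. Multiplying (10) by $df$ and summing over the nodes gives
$$(1-\eta)\sum_{u\ne o}\omega(u)\nabla f(u)^2+\eta\sum_ud(u)f(u)^2=\eta f(o).$$
The first sum is therefore at most $2\eta f(o)$. By the assumption on $\nu$, also $\sum_{u\ne o}\nu(u)^2/\omega(u)\le nB/Z$. Telescoping along paths and applying Cauchy–Schwarz,
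$$\sum_S\nu(S)(1-g(S))=\frac1{f(o)}\sum_{u\ne o}\nu(u)\nabla f(u)\le\sqrt{\frac{2nB\eta}{Zf(o)}}\le2n\sqrt{B\eta}.\qquad∎$$

### B.3 Proof of Lemma 5

We use the notation of Appendix A.

**Bounding the variance of $W$.** Let $Y\sim q$, and put $G_t=\mathbb E[\partial_tW(Y)\mid Y\cap[t-1]]$, so that $|G_t|\le K$. The Doob martingale of $W(Y)$ has increments $(Y_t-p_t)G_t$. Hence
$$\operatorname{Var}_qW=\Sigma_++\Sigma_-,\qquad\Sigma_\pm=\sum_ts_t\,\mathbb E(\pm G_t)_+^2.$$

Let $\tau=1/(2K)$. Form $U$ from $Y$ by adding each $t\notin Y$ with probability $\tau p_t(G_t)_+$. The gain $\partial_tW(Y)$ does not depend on $Y_t$, so (4) gives $\mathbb EW(U)\ge\mathbb EW(Y)+\tau\Sigma_+$.

Given the history, $U$ contains $t$ with probability $p_t+\tau s_t(G_t)_+$. Since $\mathrm{kl}(b\|p)\le(b-p)^2/(p(1-p))$, inequality (5) gives $\mathbb EW(U)\le\tau^2\Sigma_+$. Together these show $\Sigma_+\le4K\,D(q\|\pi)$. Removing elements gives the same bound for $\Sigma_-$. Thus
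$$\operatorname{Var}_qW\le8K\,D(q\|\pi).\tag{11}$$

**Averaging over crossovers.** Expand $W=\sum_A\hat W(A)\chi_A$ in the $q$-orthonormal basis $\chi_A=\prod_{v\in A}\chi_v$, where $\chi_v(x)=(x_v-p_v)/\sqrt{s_v}$. Then
$$\sqrt{s_v}\,\partial_vW=\sum_{A\ni v}\hat W(A)\chi_{A\setminus\{v\}}.$$
For a crossover $Y$,
$$\mathbb E[\chi_A(Y)\mid X,X']=\prod_{v\in A}\frac{\chi_v(X)+\chi_v(X')}2.$$
These variables are orthogonal, with second moments $2^{-|A|}$. Since $k2^{1-k}\le1$ for $k\ge1$,
$$\sum_vs_v\,\mathbb E\big(\mathbb E[\partial_vW(Y)\mid X,X']\big)^2=\sum_{A\ne\emptyset}|A|\,2^{1-|A|}\hat W(A)^2\le\operatorname{Var}_qW.$$
Finally, $\hat c_v-c_v$ is an average of $n$ conditionally independent copies of $\partial_vW(Y)$, so its conditional variance is at most $K^2/n$. Summing over $v$ and using (11) proves the bound. The point $\hat c$ is an average of points of $\mathcal B$, and so lies in $\mathcal B$. ∎

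### B.4 Proof of Theorem 1

The algorithm runs $2\hat r$ walks of expected length at most $1/\eta$, which gives the running time. From now on, assume (3).

**Reaching a product distribution.** Fix $c\in\mathcal G$ with $D(q_c\|\pi)\le\Delta$, and let $W=\ln(\pi/q_c)$. Since $\mathbb E_{q_c}W_+\le\mathbb E_{q_c}e^W=1$, we have $\mathbb E_{q_c}(-W)_+\le\Delta+1$.

Let $\mathcal A$ be the set of leaves for which every node $u$ on the path from the root, including the leaf, satisfies $\mathbb E_{q_c}[W\mid u]>-4(\Delta+1)$. Doob's maximal inequality gives $q_c(\mathcal A)\ge3/4$. We also have
$$L_u(c)=\ln Z+\ln q_c(u)+\mathbb E_{q_c}[W\mid u].$$
By (3), the measure $\nu=q_c\mathbf 1_{\mathcal A}$ therefore satisfies $\nu(u)\le B\omega(u)/Z$ at every node.

Lemma 4 gives $\sum_S\nu(S)(1-g(S))\le1/8$. For $\mathcal A'=\mathcal A\cap\{g\ge1/2\}$, we conclude that
$$q_c(\mathcal A')\ge\tfrac12,\qquad\text{and on }\mathcal A':\quad g\ge\tfrac12,\quad\pi\ge q_c/B.\tag{12}$$
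In particular, the walk stops at each $S\in\mathcal A'$ with probability at least $q_c(S)/(4nB)$.

**Recovering its parameters.** Suppose first that $X,X'$ are independent samples of $q_c$. By Lemma 5, Markov's inequality, and $\Delta\ge K$, the bound
$$\sum_vs_v(\hat c_v-c_v)^2\le72K\Delta\tag{13}$$
fails with probability at most $1/8$. With probability at least $1/4-1/8$, both sets lie in $\mathcal A'$ and (13) holds.

Each iteration of the algorithm thus achieves (13) with probability at least $1/(128n^2B^2)$. By the choice of $\hat r$ and a union bound, with probability at least $1-\delta/2$ every such $c$ has a component $\hat c$ satisfying (13). Assume this too.

**Covering all bridges.** Let $\mu$ be an $\ell$-bridge. Take $c$ from Lemma 2 and $\hat c$ from (13). Put $h=\hat c-c$ and $\Lambda_v(x)=\ln\mathbb E_{q_c}e^{x(S_v-p_v)}$. Since $\Lambda_v''(x)\le e^{|x|}s_v$ and $|h_v|\le K$, we have $\Lambda_v(\pm h_v)\le e^Ks_vh_v^2/2$. Moreover,
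$$\ln\frac{q_c(S)}{q_{\hat c}(S)}=\sum_v\Lambda_v(h_v)-\sum_vh_v(S_v-p_v).$$
Apply $\mathbb E_\mu f\le D(\mu\|q_c)+\ln\mathbb E_{q_c}e^f$ to $f=-\sum_vh_v(S_v-p_v)$. This gives
$$D(\mu\|q_{\hat c})\le2D(\mu\|q_c)+e^K\sum_vs_vh_v^2\le6\ell+72Ke^K\Delta.$$
Since $\hat q\ge q_{\hat c}/\hat r$, every $\ell$-bridge satisfies
$$D(\mu\|\hat q)\le\ln C,\qquad C:=\hat r\exp(6\ell+72Ke^K\Delta).\tag{14}$$

**Covering all overlaps.** Let $q$ be any product distribution. Restrict $\min\{\pi,q\}$ to the sets on which it exceeds $C\hat q$. If this restriction had mass at least $\delta$, its normalization $\mu$ would be an $\ell$-bridge with $\mu>C\hat q$ on its support, contradicting (14). This proves (2) for $r=1$, and (9) extends it to all $r$. ∎

## C Proof of Theorem 2

Let $\mathcal E_{\mathrm G}$, $\mathcal E_q$, and $\mathcal E_{\hat q}$ be the Dirichlet forms of $P^{\mathrm G}$, $P^{\mathrm M}_q$, and $P^{\mathrm M}_{\hat q}$. Our chain has the form $\hat{\mathcal E}=(\mathcal E_{\mathrm G}+\mathcal E_{\hat q})/2$. We work on the event of Appendix B.4, on which both (2) and (3) hold.

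**Comparing the chains.** Put $m=\min\{\pi,q\}$ and $\hat m=\min\{\pi,\hat q\}$, with masses $\theta$ and $\hat\theta$. Let $0\le f\le M$, and let $\bar f$ be the mean of $f$ under $\hat m/\hat\theta$. The two inequalities in (1) give
$$\mathcal E_q(f)\le2\sum_Sm(S)(f(S)-\bar f)^2,\qquad\mathcal E_{\hat q}(f)\ge\hat\theta\sum_S\hat m(S)(f(S)-\bar f)^2.$$
By (2) and $m\le\pi$, the measure $m$ is at most $rC\hat m$ plus a measure of mass $r\delta$. If $\theta\ge2r\delta$, this forces $\hat\theta\ge\delta/C$. If $\theta<2r\delta$, then $\mathcal E_q(f)\le4r\delta M^2$ directly. In both cases,
$$\mathcal E_q(f)\le\frac{2rC^2}\delta\mathcal E_{\hat q}(f)+4r\delta M^2.$$
The assumed spectral gap now yields
$$\gamma\operatorname{Var}_\pi f\le\mathcal E_{\mathrm G}(f)+\mathcal E_q(f)\le\frac{4rC^2}\delta\hat{\mathcal E}(f)+4r\delta M^2.\tag{15}$$

**Part (a).** The Gibbs sampler is an average of projections, so it is positive semidefinite. So is $P^{\mathrm M}_{\hat q}$, whose flow matrix is a nonnegative diagonal plus $\hat q(S)\hat q(R)\min\{w(S),w(R)\}$, with $w=\pi/\hat q$.

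Let $f_t$ be the density with respect to $\pi$ after $t$ steps from an $M$-warm start. Then $0\le f_t\le M$ and $\mathbb E_\pi f_0^2\le M$. Since $(1-x)x^{2t}\le1/(2t)$ on $[0,1]$, the spectral decomposition gives $\hat{\mathcal E}(f_t)\le M/(2t)$.

For $t\ge2rC^2M/(\gamma\delta\epsilon^2)$, inequality (15) gives $\operatorname{Var}_\pi f_t\le2\epsilon^2$. The total variation distance is at most $\frac12\sqrt{\operatorname{Var}_\pi f_t}\le\epsilon$.

**Part (b).** By (1) and (9), some component of $q$ overlaps $\pi$ in mass at least $\gamma/r$. Lemma 2 gives $c\in\mathcal G$ with
$$D(q_c\|\pi)\le\Delta_0:=174K(1+\ln(r/\gamma)).$$
Let $B_0=e^{4\Delta_0+6}$, and consider $\mathrm{Walk}(1/(256n^2B_0))$. Applying (12) with these parameters shows that $\sum_S\pi(S)g(S)\ge1/(4B_0)$. The walk therefore stops at a leaf with probability at least $1/(8nB_0)$. Conditioned on doing so, its law is $4B_0$-warm.

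The value $M=4B_0$ does not depend on $\delta$, so we may use it in part (a). Repeat the walk up to $\lceil8nB_0\ln(1/\epsilon)\rceil$ times, and start the chain at the first leaf obtained, or anywhere if there is none. The total error is at most $\delta+\epsilon+\epsilon\le3\epsilon$. ∎

## D Proof of Theorem 3

Let $X\sim\pi$, and let $X_{-v}$ denote all coordinates other than $v$. Following Austin (2020), we work with the dual total correlation
$$\mathrm{DTC}=H(X)-\sum_vH(X_v\mid X_{-v}).$$

**Predicting one coordinate.** Fix $v$ and $A\subseteq V\setminus\{v\}$. Given $X_{-v}$, the log-odds of $X_v$ are $\partial_vF(X)$. Since $\mathrm{kl}(\sigma(x)\|\sigma(y))\le(x-y)^2/8$, predicting the log-odds by their conditional mean gives
$$H(X_v\mid X_A)-H(X_v\mid X_{-v})\le\tfrac18\,\mathbb E\operatorname{Var}(\partial_vF(X)\mid X_A).$$

Put $\lambda_v=\sum_{u\ne v}J_{uv}X_u$. Both $\lambda_v+\partial_vF$ and $\lambda_v-\partial_vF$ are nondecreasing, so their covariance given $X_A$ is nonnegative. This is the comparison argument of Newman (1980), and it shows that
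$$\operatorname{Var}(\partial_vF(X)\mid X_A)\le\operatorname{Var}(\lambda_v\mid X_A).$$

Now let $A$ be a uniform $k$-subset of $V\setminus\{v\}$. Estimate $\lambda_v$ by $\frac{n-1}k\sum_{u\in A}J_{uv}X_u$, or by zero if $k=0$. For every fixed $X$, the mean squared error is at most $\frac{2n}{k+1}\sum_uJ_{uv}^2$. If $h_k$ is the average of $H(X_v\mid X_A)$ over $v$ and $A$, it follows that
$$h_k-h_{n-1}\le\frac\Phi{4(k+1)}.\tag{16}$$
The chain rule in a uniformly random order gives $H(X)=\sum_{k=0}^{n-1}h_k$. Hence $\mathrm{DTC}\le\Phi(1+\ln n)/4$.

**Constructing a bridge.** Choose $T\subseteq V$ uniformly at random, and let $A_v$ be whichever of $T$ and $T^c$ does not contain $v$. Then $A_v$ is a uniform subset of $V\setminus\{v\}$, and $\mathbb E[1/(|A_v|+1)]\le2/n$. By (16), we can fix $T$ so that
$$\sum_v\big(H(X_v\mid X_{A_v})-H(X_v\mid X_{-v})\big)\le\Phi/2.$$

Given $X$, draw $Y_T\sim\pi(\cdot\mid X_{T^c})$ and $Y_{T^c}\sim\pi(\cdot\mid X_T)$ independently. Both $(Y_T,X_{T^c})$ and $(X_T,Y_{T^c})$ have law $\pi$. Hence $H(X_v\mid Y)\le H(X_v\mid X_{A_v})$, and
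$$I(X;Y)\le2I(X_T;X_{T^c})\le2\,\mathrm{DTC}.$$
The last step uses $H(X_T\mid X_{T^c})+H(X_{T^c}\mid X_T)\ge\sum_vH(X_v\mid X_{-v})$.

Let $\mu_Y$ be the conditional law of $X$ given $Y$. Then
$$\begin{aligned}\mathbb E\big[D(\mu_Y\|\pi)+\mathrm{TC}(\mu_Y)\big]&=2I(X;Y)+\sum_vH(X_v\mid Y)-H(X)\\&\le3\,\mathrm{DTC}+\Phi/2.\end{aligned}$$
By (8), some $\mu_Y$ is an $\ell$-bridge for $\ell=1+2\Phi(1+\ln n)$.

**Sampling.** The argument applies to every conditional distribution $\pi(\cdot\mid u)$, with the same box, grid, and $\ell$. When at most one coordinate is free, that distribution is a product and is its own bridge. Lemma 2 and (3) therefore give $Z_u\le B\omega(u)$ at every node, with $B=e^{174K\ell+2}$.

We may assume $\epsilon\le1/3$. Apply Lemma 3 with $\delta=\epsilon$, and Lemma 4 with $\nu=\pi$ and $\eta=\epsilon^2/(4n^2B)$. This gives $\sum_S\pi(S)g(S)\ge1-\epsilon$. The walk thus stops at a leaf with probability at least $1/(4n)$, and its law conditioned on this event is within $\epsilon$ of $\pi$. Making up to $\lceil4n\ln(1/\epsilon)\rceil$ attempts gives total error at most $3\epsilon$, and we rescale $\epsilon$. For dense models, take $K=\max\{1,\lceil\beta\rceil\}$ and $\Phi=\beta^2$. ∎

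## E Proof of Theorem 4

Represent sets by $x\in\{-1,1\}^n$. For each $y\in\{-1,1\}^n$ with $\sum_vy_v=0$, define
$$F_y(x)=-\frac2n\Big(\sum_vx_v\Big)^2+\max_{0\le z\le1}b_z(x),\qquad b_z(x)=z\langle y,x\rangle-\frac{n(z+z^2)}8.$$
The first term has mixed second differences $-16/n$. The second is a function of $\langle y,x\rangle$ with a $(4/n)$-Lipschitz derivative, so its mixed second differences lie in $[-16/n,16/n]$. Hence $-32/n\le\partial_u\partial_vF_y\le0$.

**A good mixture exists.** Let $q^z\propto e^{b_z}$. This is a product distribution, with normalizer $Z^z=(2\cosh z)^ne^{-n(z+z^2)/8}$. Under $q^z$, the sum $\sum_vx_v$ has mean zero and variance at most $n$. Jensen's inequality gives $Z\ge e^{-2}Z^z$.

Restricting $z$ to $\{0,1/n,\dots,1\}$ lowers the maximum by at most one. If $q$ is the uniform mixture of these $n+1$ distributions, it follows that $\pi\le e^3(n+1)q$. Therefore
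$$Q_q(S,R)\ge\frac{\pi(S)\pi(R)}{e^3(n+1)},$$
which gives both the acceptance rate and the spectral gap.

**The mode cannot be found.** Let $E_y=\{x:\langle y,x\rangle>n/8\}$. Outside $E_y$, the function $F_y$ equals $F_*(x)=-\frac2n(\sum_vx_v)^2\le0$. Since $\ln\cosh1-1/4>0.18$,
$$\pi(E_y^c)\le2^ne^2/Z^1\le e^{2-0.18n}.$$

Choose $y$ uniformly at random. For each fixed $x$, Hoeffding's inequality for sampling without replacement gives $\mathbb P[x\in E_y]\le e^{-n/256}$.

Run an algorithm that makes $N$ queries on $F_*$. With probability at least $1-(N+1)e^{-n/256}$, its queries and its output all avoid $E_y$. In that case its run on $F_y$ is identical. For some $y$, its output on $F_y$ therefore has total variation distance at least
$$1-e^{2-0.18n}-(N+1)e^{-n/256}$$
from $\pi$. This exceeds $1/2$ unless $N=e^{\Omega(n)}$. ∎
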